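# Asymptotic equivalence for the order statistics of independent non identically distributed observations

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask what remains of $n$ independent observations on the unit interval when their indices are lost. Let the densities be bounded above and away from zero, and let their average $g$ be Hölder continuous of order $\beta>1/2$. We compare the order statistics with the observation of $g^{1/2}$ in Gaussian noise of covariance $(I-T)/4n$, where $T$ is the covariance operator of the family of densities. If the deviations from $g$ range over a Hölder ball of order $\sigma\in(0,1]$ and radius $R_n$, the two experiments are asymptotically equivalent exactly when $R_n=o(n^\sigma)$. No regularity in the index is needed. We also show, for arbitrary distributions, that the Hellinger distance between a shuffled sample and an i.i.d. sample from the average distribution has the exact order $\min(1,\|T\|_{HS})$.

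*Key words and phrases:* deficiency distance, order statistics, permutation mixture, permanent, chaos expansion, Hilbert–Schmidt operator

## 1 Introduction and main results

Nussbaum [10] proved that an i.i.d. sample from a smooth positive density $g$ on $[0,1]$ is asymptotically equivalent, in Le Cam's $\Delta$-distance, to the model

$$dy(t)=g^{1/2}(t)\,dt+\tfrac12 n^{-1/2}dW(t),\qquad t\in[0,1].\tag{1.1}$$

Jähnisch and Nussbaum [6] let the density vary with the index. For independent $X_i$ with densities $h(i/n,\cdot)$, where $h$ is positive and has smoothness above 3, they obtained a bivariate white noise model with drift $h^{1/2}$.

In the first model the order statistics are sufficient, and in the second they are not. We ask which Gaussian experiment corresponds to the order statistics alone. They are what is left when records cannot be linked to their sources, as in uncoupled regression [12].

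A natural guess is (1.1) with $g$ the average density. But the pooled empirical process has a smaller covariance than in the i.i.d. case (Shorack [14]). We show that this reduction persists at the level of experiments, and that under the conditions below it is the only correction needed.

The closest earlier work compares a shuffled sample with an i.i.d. sample from the average distribution. Roos [13] and Han and Niles-Weed [4] gave bounds that do not grow with $n$. These are governed by the trace of the operator $T$ defined below; for instance, [4] gives $1+\chi^2\le\det(I-T)^{-1}$. Liang and Han [8] sharpened the resulting worst case bounds over families of distributions.

The likelihood ratio of the shuffled sample is a permanent. McCullagh [9] found a determinantal approximation for permanents of doubly stochastic matrices with moderate entries. Harchaoui, Liu and Pal [5] used a chaos expansion to find the limit law of the permanent of a fixed square integrable kernel evaluated at two i.i.d. samples. Our Gaussian likelihood ratio is formally their limit with one sample frozen. We know of no earlier approximation of the order statistics experiment in the $\Delta$-distance.

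We now fix the notation. For probability measures $P_1,\dots,P_n$ on any measurable space, $n\ge2$, put

$$\bar P=\frac1n\sum_iP_i,\qquad \mathbb P=\frac1{n!}\sum_\pi\bigotimes_jP_{\pi(j)},\qquad \psi_i=\frac{dP_i}{d\bar P}-1,\qquad T=\frac1n\sum_i\psi_i\otimes\psi_i .$$

Thus $\mathbb P$ is the law of the shuffled sample. The operator $T$ acts on $L^2(\bar P)$, and $0\le T\le I$ by Jensen's inequality. Write $\tau=\|T\|_{HS}$ for its Hilbert–Schmidt norm.

For an array $h=(h_1,\dots,h_n)$ of densities on $[0,1]$, let

$$g=\frac1n\sum_ih_i,\qquad \gamma_h(t,t')=\frac1n\sum_i(h_i-g)(t)\,(h_i-g)(t').$$

Multiplication by $g^{1/2}$ carries $T$ into the operator $T_h$ on $L^2[0,1]$ with kernel $\gamma_h(t,t')/\sqrt{g(t)g(t')}$. Consider the experiments, indexed by $h$,

$$O_n:\quad\text{the order statistics of independent }X_i\sim h_i,\quad i=1,\dots,n,$$

$$G_n:\quad dy=g^{1/2}\,dt+\tfrac12n^{-1/2}(I-T_h)^{1/2}\,dW .$$

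Let $|f|_\sigma=\sup_{t\ne t'}|f(t)-f(t')|/|t-t'|^\sigma$. Fix $0<\epsilon<1<M$, $1/2<\beta\le1$ and $0<\sigma\le1$, and define

$$\Sigma_n(R)=\{h:\ |g|_\beta\le M,\ \ \epsilon\le h_i\le M\ \text{ and }\ |h_i-g|_\sigma\le R\ \text{ for all } i\}.$$

**Theorem 1.1** *On the parameter spaces $\Sigma_n(R_n)$ we have $\Delta(O_n,G_n)\to0$ if and only if $R_n=o(n^\sigma)$.*

The second result needs no assumption on the sample space or on densities. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\|P-Q\|_1=\int|dP-dQ|$.

**Theorem 1.2** *(a) With an absolute constant $C$, all $P_1,\dots,P_n$ satisfy*

$$\frac{\tau^2}{16+2\tau^2}\le H^2(\mathbb P,\bar P^n)\le C\tau^2,\qquad \|\mathbb P-\bar P^n\|_1\ge2-\frac{64}{\tau^2}.$$

*(b) If $\|T\|\le1-\epsilon$, then $\chi^2(\mathbb P,\bar P^n)\le\exp(C_\epsilon\tau^2)-1$.*

*(c) If $n\to\infty$ with $\|T\|\le1-\epsilon$, $\tau=O(1)$ and $\max_i\chi^2(P_i,\bar P)=o(n)$, then*

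$$1+\chi^2(\mathbb P,\bar P^n)=\det(I-T^2)^{-1/2}+o(1).$$

**Remark 1.3** Theorem 1.1 covers the classes of [6]. More generally it covers $h_i=h(i/n,\cdot)$ whenever the densities $h(s,\cdot)\ge\epsilon$ lie in a fixed Hölder ball of order above $1/2$, however they depend on $s$. The restriction $\beta>1/2$ is already needed in the i.i.d. subexperiment [2]. The condition on $R_n$ allows the individual densities to oscillate on any scale much longer than the spacing $1/n$ of the data.

**Remark 1.4** The reduction of the noise has statistical consequences. In $G_n$, at fixed covariance, a local shift of $g$ with score $e$ has information $\langle e,(I-T)^{-1}e\rangle$ in place of $\|e\|^2$.

Yet $T$ cannot be estimated consistently, because by (b) the law $\mathbb P$ is contiguous to the i.i.d. law, for which $T=0$. So the usual localization by a preliminary estimator is not available for $T$. We show instead that the Markov kernels of the i.i.d. theory work unchanged.

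**Remark 1.5** Theorem 1.2 is an analog of the Feldman–Hájek dichotomy. Under a spectral gap, $\mathbb P$ is contiguous to $\bar P^n$ if $\tau$ is bounded, and the two laws separate entirely if $\tau\to\infty$.

Passing from the trace to $\tau$ can change a threshold. Let $P_i$ be the mixture of the uniform law on $\{1,\dots,n\}$ and the point mass at $i$, with weights $1-\lambda$ and $\lambda$. Then $\operatorname{tr}T=(n-1)\lambda^2$ and $\tau^2=(n-1)\lambda^4$. Trace bounds give $H\to0$ for $\lambda=o(n^{-1/2})$, whereas the exact condition is $\lambda=o(n^{-1/4})$.

**Remark 1.6** For bounded densities the trace estimates of [4] could replace our Lemma 2.2. The Hilbert–Schmidt estimate is needed for Theorem 1.2, and for Theorem 3.1, which admits unbounded densities and unbounded trace. We obtain no rate for the $\Delta$-distance, and the equivalence results keep the lower bound on the densities.

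## 2 The approximation of the likelihood ratio

In this section the sample space is arbitrary and $X_1,\dots,X_n$ are i.i.d. with law $\bar P$. Let $L_0^2$ be the space of centered functions in $L^2(\bar P)$, and put $v_i=n^{-1/2}\psi_i$. Then $\sum v_i=0$ and $T=\sum v_i\otimes v_i$. The Gram matrix $B=(\langle v_i,v_j\rangle)$ has the same nonzero eigenvalues as $T$, and $B\mathbf 1=0$. Put $b=\max_iB_{ii}\le1$.

We work with symmetric tensors over $L^2_0$ and their symmetrized product, for which $\|aa'\|\le\|a\|\,\|a'\|$. Let $a_\ell$ be the part of degree $\ell$ of $\prod_i(1+v_i)$. For a symmetric tensor $S$ of degree 2, let $t_\ell(S)$ be the part of degree $\ell$ of $\exp(-S/2)$.

For a symmetric tensor $a$ of degree $\ell\le n$, define

$$U_\ell(a)=n^{-\ell/2}\sum_{j_1,\dots,j_\ell\ \mathrm{distinct}}a(X_{j_1},\dots,X_{j_\ell}),\qquad q_\ell=\frac{n^\ell(n-\ell)!}{n!}.$$

These statistics are orthogonal for different $\ell$, and $EU_\ell(a)^2=\ell!\|a\|^2/q_\ell$.

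Let $w\in\mathbb C^n$ have independent real and imaginary parts with law $N(0,B/2)$, and let $s_\ell$ be the elementary symmetric polynomial of degree $\ell$. The following representation underlies [4].

**Fact 2.1** *The likelihood ratio $\Lambda=d\mathbb P/d\bar P^n$ equals $\sum_{\ell=0}^nq_\ell U_\ell(a_\ell)$. Its term of degree $\ell$ has second moment*

$$q_\ell\,\ell!\,\|a_\ell\|^2=q_\ell\,E|s_\ell(w)|^2=:c_\ell(B).$$

The first assertion follows by expanding $\Lambda=(n!)^{-1}\sum_\pi\prod_j(1+\psi_{\pi(j)}(X_j))$. For the second, write $w_i=\langle v_i,z\rangle$ with $z$ standard complex Gaussian on the span of the $v_i$. Then $s_\ell(w)=\langle a_\ell,z^{\otimes\ell}\rangle$, and Wick's formula applies.

The main estimate is proved in Section 4.1.

**Lemma 2.2** *For every $\epsilon\in(0,1)$ there are $C$ and $r>1$ with the following property. Every real positive semidefinite $n\times n$ matrix $B$ with $B\mathbf 1=0$ and $\|B\|\le1-\epsilon$ satisfies*

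$$c_\ell(B)\le Cr^{-\ell}\exp(C\|B\|_{HS}^2),\qquad 0\le\ell\le n.$$

We turn to the Gaussian side. Let $S=\sum_k\mu_ke_k\otimes e_k$ be a finite sum, with $e_k\in L_0^2$ orthonormal and $0\le\mu_k<1$. For a linear functional $\zeta$, put

$$\Phi_S(\zeta)=\prod_k(1-\mu_k)^{-1/2}\exp\Big(-\frac{\mu_k\,\zeta(e_k)^2}{2(1-\mu_k)}\Big).$$

Let $\xi$ be the isonormal process on $L^2(\bar P)$. Denote its multiple integrals by $I_\ell$, so that $EI_\ell(a)^2=\ell!\|a\|^2$.

**Fact 2.3** *The variable $\Phi_S(\xi)$ is the density of the centered Gaussian law with covariance $I-S$ with respect to the law of $\xi$. Moreover, for $0<r<1/\|S\|$,*

$$\Phi_S(\xi)=\sum_\ell I_\ell(t_\ell(S)),\qquad \sum_\ell r^\ell\,\ell!\,\|t_\ell(S)\|^2=\det(I-r^2S^2)^{-1/2}.$$

Both identities factor over $k$. In one dimension they follow from the Hermite expansion $\Phi_\mu=\sum_j(-\mu/2)^j\mathrm{He}_{2j}/j!$.

**Lemma 2.4** *If $\|T\|_{HS},\|S\|_{HS}\le\tau_1$, then with $C=C(\ell,\tau_1)$,*

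$$\|a_\ell-t_\ell(T)\|\le Cb^{1/2},\qquad\|t_\ell(T)-t_\ell(S)\|\le C\|T-S\|_{HS}.$$

**Proof:** Put $p_k=\sum_iv_i^{\otimes k}$. As formal series,

$$\prod_i(1+v_i)=\exp\sum_{k\ge1}(-1)^{k-1}p_k/k .$$

Here $p_1=0$ and $p_2=T$. For $k\ge3$ we have $\|p_k\|^2=\sum_{i,j}B_{ij}^k\le b\tau^2$. Every monomial of $a_\ell-t_\ell(T)$ contains some $p_k$ with $k\ge3$, which gives the first bound. The second follows by telescoping $T^j-S^j$ in the symmetric algebra. □

Write $\nu_n(e)=n^{-1/2}\sum_je(X_j)$ for $e\in L^2_0$.

**Theorem 2.5** *Given $\epsilon,\tau_0,\eta>0$, there is a $\delta>0$, and for every $m$ an $n_0$, such that the following holds for $n\ge n_0$. Suppose that $\|T\|\le1-\epsilon$ and $\tau\le\tau_0$. Suppose that $S$ has at most $m$ terms, with $|e_k|\le m$, and that $\|T-S\|_{HS}\le\delta$. Then*

$$\|\Lambda-\Phi_S(\nu_n)\|_2\le\eta,\qquad\|\Phi_T(\xi)-\Phi_S(\xi)\|_2\le\eta .$$

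**Proof:** Take $\delta\le\min(1,\epsilon/2)$. By Lemma 2.2 and Fact 2.3, there is $N=N(\epsilon,\tau_0,\eta)$ such that the parts of degree above $N$ of $\Lambda$, $\Phi_T(\xi)$ and $\Phi_S(\xi)$ each have norm at most $\eta/4$. The second assertion now follows from Lemma 2.4 for small $\delta$.

Since $|\langle e_k,\psi_i\rangle|=|\int e_k\,dP_i|\le m$, we have

$$\|v_i\|^4\le\langle Tv_i,v_i\rangle\le\delta+m^3/n .$$

Hence $b^2\le\delta+m^3/n$. Also $q_\ell\to1$ for fixed $\ell$. By Lemma 2.4 we can choose $\delta$ independently of $m$ so that, for large $n$,

$$\Big\|\Lambda-\sum_{\ell\le N}U_\ell(t_\ell(S))\Big\|_2\le\eta/2.\tag{2.1}$$

The next step is classical (cf. [3]). Let $u=\sum z_ke_k$ with complex $|z_k|\le1$. Then

$$\sum_\ell U_\ell(u^{\otimes\ell})/\ell!=\prod_j\big(1+n^{-1/2}u(X_j)\big)=\exp\Big(\nu_n(u)-\tfrac12\sum_kz_k^2\Big)+o(1)$$

in $L^2$. This follows by expanding the logarithm, since $u$ is bounded and $\nu_n(u)$ has bounded exponential moments. For fixed $m$ the error is uniform in $z$, $\bar P$ and $(e_k)$.

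By Cauchy's formula we may compare coefficients in $z$. Therefore the sum in (2.1) equals $\Phi_S^N(\nu_n)+o(1)$ in $L^2$, where $\Phi^N_S$ is the Hermite expansion of $\Phi_S$ up to degree $N$. Finally, the central limit theorem and the boundedness of all moments give, uniformly,

$$\|\Phi_S(\nu_n)-\Phi_S^N(\nu_n)\|_2=\|\Phi_S(\xi)-\Phi_S^N(\xi)\|_2+o(1)\le\eta/4+o(1).\qquad\square$$

## 3 Transfer to the Gaussian experiment

We prove a statement that contains the sufficiency part of Theorem 1.1. For $d$ a power of 2, let $\mathcal U_d$ be the space of functions with integral zero that are constant on the dyadic intervals of length $1/d$. We use the following condition on parameter spaces $\Sigma_n$.

**(C)** There are powers of two $d_n=o(n)$ with this property. For each $\delta>0$ there is an $m$ such that, for all large $n$ and all $h\in\Sigma_n$,

$$\Big\|\gamma_h-\sum_{k\le m}u_k\otimes u_k\Big\|_{L^2([0,1]^2)}\le\delta\quad\text{for some }u_k\in\mathcal U_{d_n}\text{ with }|u_k|\le m .$$

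**Theorem 3.1** *Let $\beta>1/2$, and let $\Sigma_n$ consist of arrays with $h_i\ge\epsilon$ and $|g|_\beta\le M$. If (C) holds, then $\Delta(O_n,G_n)\to0$. In particular this is so if the functions $\gamma_h$, $h\in\bigcup_n\Sigma_n$, lie in a compact subset of $L^2([0,1]^2)$.*

Let $P_f$ be the law of $n$ i.i.d. observations with density $f$. Let $Q_f$ be the law of (1.1) with $f$ in place of $g$. We use the following theorem of Brown, Carter, Low and Zhang [1, Theorem 1]. It involves the Besov norms defined by the Haar coefficients $f_{kl}$ of $f$, whose homogeneous parts are

$$\Big(\sum_k2^k\sum_lf_{kl}^2\Big)^{1/2}\qquad\text{and}\qquad\Big(\sum_k2^{3k}\sum_lf_{kl}^4\Big)^{1/4}.$$

**Fact 3.2** *Let $\mathcal H$ be a set of densities that is uniformly bounded away from zero and compact in both norms. Then there are Markov kernels $K_n,K_n'$ with*

$$\sup_{f\in\mathcal H}\big(\|K_nP_f-Q_f\|_1+\|K_n'Q_f-P_f\|_1\big)\to0 .$$

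We take for $\mathcal H$ the closure of the set of all functions

$$g+n^{-1/2}u,\qquad n\ge4/\epsilon^2,\quad u\in\mathcal U_{d_n},\quad|u|\le1,$$

where $g\ge\epsilon$ is a density with $|g|_\beta\le M$. These functions are at least $\epsilon/2$.

To check compactness, note that $|g_{kl}|\le M2^{-k(\beta+1/2)}$. So the functions $g$ form a relatively compact set in both norms. The coefficients of $n^{-1/2}u$ are at most $(n2^k)^{-1/2}$ and vanish for $2^k\ge d_n$. Hence both norms of $n^{-1/2}u$ are at most $(d_n/n)^{1/2}\to0$. For each $n$ these perturbations form a bounded finite dimensional set. Thus $\mathcal H$ is compact.

With $\bar P$ the law of density $g$, put

$$\xi(e)=2n^{1/2}\int e\,g^{1/2}\,(dy-g^{1/2}dt).$$

Under $Q_g$ this process is isonormal on $L^2(\bar P)$. Under the law $\mathbb Q_h$ of $G_n$ it is centered with covariance $I-T$. Hence $d\mathbb Q_h/dQ_g=\Phi_T(\xi)$.

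The next lemma says that the kernels couple the two score processes automatically. The idea that a statistic which loses no information must retain the scores goes back to Le Cam; see [7].

**Lemma 3.3** *Let $X\sim P_g$ and $y\sim K_n(X)$, or let $y\sim Q_g$ and $X\sim K_n'(y)$. In either case*

$$\nu_n(u/g)-\xi(u/g)\to0\quad\text{in probability},$$

*uniformly over $g$ as above and over $u\in\mathcal U_{d_n}$ with $|u|\le1$.*

**Proof:** Consider the first case, along an arbitrary sequence of pairs $(g,u)$. Put $e=u/g$ and $f=g+n^{-1/2}u$. Passing to a subsequence, assume $\|e\|_{L^2(\bar P)}\to s$. The likelihood ratios $A=dP_f/dP_g$ and $D=dQ_f/dQ_g$ satisfy

$$\log A=\nu_n(e)-s^2/2+o_P(1),\qquad\log D=\xi(e)-s^2/2+o_P(1).$$

Under $P_g$ and $Q_g$ respectively, both converge in law to the same lognormal variable. Their second moments converge to its second moment $\exp(s^2)$.

The density of $K_nP_f$ with respect to $K_nP_g$ is $\hat A=E[A\mid y]$. For each $x>0$,

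$$E\,|\hat A-D|\,1_{\{D\le x\}}\le\|K_nP_f-Q_f\|_1+x\|K_nP_g-Q_g\|_1\to0 .$$

So $\hat A-D\to0$ in probability, and Fatou's lemma gives $\liminf E\hat A^2\ge\exp(s^2)$. Consequently

$$E(A-\hat A)^2=EA^2-E\hat A^2\to0 .$$

Thus $A-D\to0$ in probability. Since $\log A$ and $\log D$ are tight, the assertion follows. In the second case interchange the roles of $A$ and $D$. □

**Proof of Theorem 3.1:** Observing the order statistics is equivalent to observing the shuffled sample, whose law we denote by $\mathbb P_h$.

Since $g\le1+M$, we have $P_i\ge\epsilon'\bar P$ with $\epsilon'=\epsilon/(1+M)$. Write $P_i=\epsilon'\bar P+(1-\epsilon')P_i'$. Then $T$ is $(1-\epsilon')^2$ times the operator belonging to the $P_i'$, so $\|T\|\le1-\epsilon'$. Also $\tau\le\|\gamma_h\|_2/\epsilon$, which by (C) is uniformly bounded for large $n$.

Fix $\eta>0$, and take $\delta$, $m$ and $u_k$ as in (C). The operator $S^0=\sum(u_k/g)\otimes(u_k/g)$ satisfies $\|T-S^0\|_{HS}\le\delta/\epsilon$. Delete its eigenvalues below $\delta m^{-1/2}$ and call the result $S$. Then $\|T-S\|_{HS}\le\delta/\epsilon+\delta$.

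Each remaining eigenfunction satisfies $e=\mu^{-1}S^0e$ with $\mu\ge\delta m^{-1/2}$. It therefore has the form $u/g$, where $u\in\mathcal U_{d_n}$ is bounded by a constant depending only on $\delta$, $m$ and $\epsilon$. If $\delta$ is small enough, Theorem 2.5 gives, for large $n$,

$$\|\mathbb P_h-\Phi_S(\nu_n)P_g\|_1\le\eta,\qquad\|\mathbb Q_h-\Phi_S(\xi)Q_g\|_1\le\eta .$$

The function $\Phi_S$ is bounded and Lipschitz in its at most $m$ arguments, uniformly in $n$ and $h$. With $X\sim P_g$ and $y\sim K_n(X)$, we obtain

$$\|K_n\mathbb P_h-\mathbb Q_h\|_1\le2\eta+E|\Phi_S(\nu_n)-\Phi_S(\xi)|+\|\Phi_S\|_\infty\|K_nP_g-Q_g\|_1 .$$

By Lemma 3.3, linearity of $\nu_n$ and $\xi$, and Fact 3.2, the last two terms tend to zero uniformly in $h$. The same argument bounds $\|K_n'\mathbb Q_h-\mathbb P_h\|_1$. As $\eta$ is arbitrary, $\Delta(O_n,G_n)\to0$.

Finally, suppose that the $\gamma_h$ lie in a compact set. Then they are uniformly approximated by their averages over the dyadic squares of a fixed side $1/d$. These averages are uniformly bounded positive semidefinite kernels in $\mathcal U_d\otimes\mathcal U_d$. Their spectral decompositions give (C) for any $d_n\to\infty$ with $d_n=o(n)$. □

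**Proof of sufficiency in Theorem 1.1:** Choose powers of two $d_n=o(n)$ with $R_nd_n^{-\sigma}\to0$. Put $\delta_i=h_i-g$, so that $|\delta_i|\le M$. For independent uniform indices $J_1,\dots,J_m$,

$$E\Big\|\gamma_h-\frac1m\sum_k\delta_{J_k}\otimes\delta_{J_k}\Big\|_2^2\le M^4/m .$$

So some choice of indices has error at most $M^2m^{-1/2}$. Replacing each $\delta_{J_k}$ by its projection on $\mathcal U_{d_n}$ adds at most $2MR_nd_n^{-\sigma}$ to the error. Thus (C) holds, and Theorem 3.1 applies. □

**Remark 3.4** Theorem 3.1 covers some location families with singular errors. Let $X_i$ be the sum modulo 1 of a uniform variable on $[(i-1)/n,i/n]$ and an independent error with density $f\ge\epsilon$. Then $g=1$ and $T_h=A\Pi_nA^*$. Here $A$ is convolution with $f-1$, and $\Pi_n$ averages over the $n$ intervals.

The compactness condition holds if the Fourier coefficients of $f$ range over a compact subset of $\ell^4$. The trace of $T_h$ tends to infinity whenever $f\notin L^2$.

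## 4 Proofs of Lemma 2.2, Theorem 1.2 and the necessity in Theorem 1.1

### 4.1 A Hilbert–Schmidt bound for the chaos expansion

We use three standard inequalities for a standard Gaussian vector $z$ and a smooth function $\Psi$ with bounded Hessian. The first is due to Maurey and Pisier [11, Theorem 2.2], and the second is the Poincaré inequality:

$$Ee^{\Psi-E\Psi}\le E\exp\big(\tfrac{\pi^2}8|\nabla\Psi|^2\big),\qquad E|\nabla\Psi|^2\le|E\nabla\Psi|^2+E\|\nabla^2\Psi\|_{HS}^2.\tag{4.1}$$

The third is Gaussian concentration: a $\lambda$-Lipschitz function of $z$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/2\lambda^2)$.

In this subsection $\tau=\|B\|_{HS}$.

**Lemma 4.1** *For $B$ as in Lemma 2.2, $\;E\prod_i|1+w_i|^2\le2\exp(C_\epsilon\tau^2)$.*

**Proof:** Identify $\mathbb C$ with $\mathbb R^2$, and let $F(x)=\log|1+x|^2-2\operatorname{Re}x$. This function is harmonic in the unit disc, vanishes to second order at 0, and satisfies $F(x)\le|x|^2$.

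Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|x|\le1/4$ and to 0 for $|x|\ge1/2$. Put $\phi=\chi F+(1-\chi)|x|^2$. Then $F\le\phi\le|x|^2$. With an absolute constant $C_0$, the second and third derivatives of $\phi$ are bounded by $C_0$, and

$$|\nabla\phi(x)|\le C_0|x|,\qquad|\operatorname{tr}\nabla^2\phi(x)|\le C_0|x|^2 .$$

The last bound holds because $\phi$ is harmonic near 0. Since $\sum w_i=0$,

$$\prod_i|1+w_i|^2=\exp\sum_iF(w_i)\le\exp\sum_i\phi(w_i).$$

For $\delta\in(0,1)$ to be chosen, split $B=B'+B''$, where $B'$ carries the eigenvalues above $\delta$. Accordingly $w=w'+w''$ with independent summands.

Condition on $w'$. Write $w''=\Gamma^{1/2}z$, with $z$ standard Gaussian in $\mathbb R^{2n}$ and $\Gamma=\frac12B''\otimes I_2$. Put

$$\Psi(z)=\sum_i\phi(w_i'+w_i''),\qquad b_i=B''_{ii}.$$

We have $b_i\le\delta$, $\sum b_i^2\le\tau^2$, $\|\Gamma\|\le\delta$ and $\|\Gamma\|_{HS}\le\tau$.

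*The mean.* By the heat equation,

$$E\phi(x+w_i'')-\phi(x)=\frac{b_i}4\int_0^1E\operatorname{tr}\nabla^2\phi(x+t^{1/2}w_i'')\,dt\le C_0b_i(|x|^2+b_i).$$

Hence

$$E\Psi\le(1+C_0\delta)|w'|^2+C_0\tau^2.\tag{4.2}$$

*The gradient.* Taylor's formula gives $|E\nabla\phi(x+w_i'')|\le C_0(|x|+b_i)$. Therefore

$$|E\nabla\Psi|^2\le2C_0^2\delta(|w'|^2+\tau^2).$$

The Hessian of $\Psi$ is $\Gamma^{1/2}D\Gamma^{1/2}$ with $D$ symmetric and $\|D\|\le C_0$. Its operator norm is at most $C_0\delta$. Its squared Hilbert–Schmidt norm is $\operatorname{tr}(D\Gamma)^2\le C_0^2\tau^2$. By (4.1),

$$E|\nabla\Psi|^2\le2C_0^2\delta|w'|^2+3C_0^2\tau^2.\tag{4.3}$$

The function $|\nabla\Psi|$ is $C_0\delta$-Lipschitz. If $\delta$ is below an absolute constant, Gaussian concentration gives

$$E\exp\big(\tfrac{\pi^2}4(|\nabla\Psi|-E|\nabla\Psi|)^2\big)\le2 .$$

The first inequality in (4.1) then yields $Ee^{\Psi-E\Psi}\le2\exp(\frac{\pi^2}4E|\nabla\Psi|^2)$. Together with (4.2) and (4.3), this shows that for an absolute constant $C_1$,

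$$E[e^\Psi\mid w']\le2\exp\big((1+C_1\delta)|w'|^2+C_1\tau^2\big).$$

*The large eigenvalues.* Choose $\delta=\delta(\epsilon)$ so that in addition $C_1\delta\le\epsilon/2$. Then $t=1+C_1\delta$ satisfies $t\le2$ and $t\|B\|\le1-\epsilon/2$. With $\lambda_k$ the eigenvalues of $B$,

$$Ee^{t|w'|^2}=\prod_{\lambda_k>\delta}(1-t\lambda_k)^{-1}\le\exp\Big(\frac4\epsilon\sum_{\lambda_k>\delta}\lambda_k\Big)\le\exp\Big(\frac{4\tau^2}{\epsilon\delta}\Big).\qquad\square$$

**Proof of Lemma 2.2:** Define $r>1$ by $r^2(1-\epsilon)=1-\epsilon/2$, and put $\kappa=1-1/r$. All constants below depend only on $\epsilon$.

By circular symmetry the variables $s_\ell(w)$ are orthogonal. Lemma 4.1, applied to $r^2B$, gives

$$\sum_\ell r^{2\ell}E|s_\ell(w)|^2=E\prod_i|1+rw_i|^2\le2e^{C\tau^2}.$$

For $\ell\le\kappa n$ we have $q_\ell\le r^\ell$, and the assertion follows.

For $\ell>\kappa n$ we use an argument from [4]. Since $\sum w_i=0$, the inequality of arithmetic and geometric means gives

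$$\prod_i|1+\zeta w_i|^2\le(1+|\zeta|^2|w|^2/n)^n,\qquad\zeta\in\mathbb C .$$

Apply Cauchy's estimate on the circle $|\zeta|^2|w|^2=n\ell/(n-\ell)$; for $\ell=n$ let the radius tend to infinity. We get

$$|s_\ell(w)|^2\le\frac{n^n}{\ell^\ell(n-\ell)^{n-\ell}}\Big(\frac{|w|^2}n\Big)^\ell\le(n+1)\binom n\ell\Big(\frac{|w|^2}n\Big)^\ell .$$

The last step holds because the mode of a binomial law has probability at least $1/(n+1)$. Hence

$$c_\ell(B)\le(n+1)\frac{E|w|^{2\ell}}{\ell!}\le(n+1)r^{-2\ell}\det(I-r^2B)^{-1}\le(n+1)r^{-2\ell}e^{C\operatorname{tr}B}.$$

Now $n<\ell/\kappa$ and $\operatorname{tr}B\le n^{1/2}\tau$. Therefore $C\operatorname{tr}B\le\frac\ell2\log r+C'\tau^2$ and $n+1\le C'r^{\ell/2}$. This proves the lemma. □

### 4.2 Proof of Theorem 1.2

*Upper bounds.* By Fact 2.1, $\chi^2(\mathbb P,\bar P^n)=\sum_{\ell\ge2}c_\ell(B)$, since $a_1=0$. The coefficient $c_\ell$ is homogeneous of degree $\ell$ in $B$.

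If $0<\tau\le1/4$, apply Lemma 2.2 to $B/2\tau$ with $\epsilon=1/2$. This gives $c_\ell(B)\le C(2\tau)^\ell$, so $H^2\le\chi^2\le C\tau^2$ with an absolute constant. If $\tau>1/4$, the upper bound in (a) is trivial, and (b) follows by summing the bound of Lemma 2.2.

*Part (c).* The last hypothesis means $b\to0$. By Lemma 2.4, $c_\ell(B)-\ell!\|t_\ell(T)\|^2\to0$ for each $\ell$. Both series have uniformly geometric tails, by Lemma 2.2 and Fact 2.3. The second series sums to $\det(I-T^2)^{-1/2}$.

*Lower bounds.* Let $k(x,x')=n^{-1}\sum_i\psi_i(x)\psi_i(x')$ be the kernel of $T$. It is bounded, because $P_i\le n\bar P$. Put

$$V=\frac1n\sum_{j\ne j'}k(X_j,X_{j'}).$$

Under $\bar P^n$ this statistic has mean 0 and variance at most $2\tau^2$.

Its law under $\mathbb P$ is its law under $\bigotimes P_j$. Since $\int k(\cdot,x')P_j(dx')=T\psi_j$ and $\sum\psi_j=0$, its mean there is

$$\frac1n\sum_{j\ne j'}\langle T\psi_j,\psi_{j'}\rangle=-\frac1n\sum_j\langle T\psi_j,\psi_j\rangle=-\tau^2 .$$

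The linear term of its Hoeffding decomposition is $-\frac2n\sum_j(T\psi_j)(X_j)$, centered. As $P_j\le n\bar P$, the variance of this term is at most

$$\frac4n\sum_j\|T\psi_j\|^2=4\operatorname{tr}T^3\le4\tau^2 .$$

The quadratic term has variance at most $2n^{-2}\sum_{j,j'}\iint k^2\,dP_j\,dP_{j'}=2\tau^2$. Thus $\operatorname{Var}_{\mathbb P}V\le6\tau^2$.

By Chebyshev's inequality, the two error probabilities of the test $\{V<-\tau^2/2\}$ sum to at most $32/\tau^2$. This gives the bound on $\|\mathbb P-\bar P^n\|_1$. By the Cauchy–Schwarz inequality,

$$\tau^4=\Big(\int V\,d(\mathbb P-\bar P^n)\Big)^2\le2H^2\,\big(E_{\mathbb P}V^2+E_{\bar P^n}V^2\big)\le2H^2(8\tau^2+\tau^4),$$

which is the Hellinger bound. □

### 4.3 Necessity of the condition on $R_n$

Suppose that $R_n\ge cn^\sigma$ along a subsequence, with $c>0$, and work along this subsequence.

*The subexperiment.* Let $\omega_k(t)=\sqrt2\sin(2\pi nt)$ on $[(k-1)/n,k/n]$ and $\omega_k=0$ elsewhere. For $\theta\in\{-1,1\}^n$ put $e_\theta=\sum_k\theta_k\omega_k$. Then

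$$\int e_\theta=0,\qquad\int e_\theta^2=1,\qquad|e_\theta|_\sigma\le Cn^\sigma .$$

Let $[n/2]$ of the densities equal $1+ae_\theta$ and $[n/2]$ equal $1-ae_\theta$. If $n$ is odd, let the remaining one equal 1. For a small fixed $a>0$ these arrays belong to $\Sigma_n(R_n)$. They have $g=1$ and $T=\lambda_ne_\theta\otimes e_\theta$, where $\lambda_n\to\lambda=a^2$. Put

$$\Phi(x)=(1-\lambda)^{-1/2}\exp\big(-\lambda x^2/2(1-\lambda)\big).$$

By Theorem 2.5, the likelihood ratio of $O_n$ with respect to uniform sampling is $\Phi(\langle\theta,x\rangle)+o(1)$ in $L^2$, uniformly in $\theta$, where $x_k=\nu_n(\omega_k)$. The likelihood ratio of $G_n$ with respect to $Q_1$ is $\Phi(\langle\theta,z\rangle)+o(1)$, where the $z_k=\xi(\omega_k)$ are i.i.d. $N(0,1/n)$ under $Q_1$.

*The decision problem.* Let $\mathcal D$ be the set of unit vectors $v\in\mathbb R^n$ that have at least $n/3$ zero coordinates and satisfy $\max_k|v_k|\le n^{-1/4}$. Take the uniform prior on $\theta$, the decision space $\mathcal D$, and the bounded gain $\Phi(\langle\theta,v\rangle)$.

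If $Z,Z'$ are jointly Gaussian and standard, with correlation $\rho$, the Hermite expansion gives $E\Phi(Z)\Phi(Z')=(1-\lambda^2\rho^2)^{-1/2}$. So for deterministic vectors $u$ with $|u|\to1$ and $\max_k|u_k|\to0$, the bivariate central limit theorem yields

$$2^{-n}\sum_\theta\Phi(\langle\theta,u\rangle)\Phi(\langle\theta,v\rangle)=(1-\lambda^2\langle u,v\rangle^2)^{-1/2}+o(1),\tag{4.4}$$

uniformly in $v\in\mathcal D$.

*The order statistics.* Under uniform sampling, the following hold in probability: $|x|\to1$, $\max_k|x_k|=o(n^{-1/4})$, and the proportion of empty intervals tends to $1/e>1/3$. Thus $x/|x|\in\mathcal D$ with probability tending to one. By (4.4), this decision has limiting Bayes gain $(1-\lambda^2)^{-1/2}$.

*The Gaussian experiment.* Under $Q_1$ we have $|z|\to1$ and $\max_k|z_k|\to0$ in probability. For every $v\in\mathcal D$, the quantity $\langle z,v\rangle^2$ is at most the sum of the $[2n/3]$ largest of the $z_k^2$. By the law of large numbers this sum converges to a constant $\rho_0^2<1$. By (4.4), the upper limit of the Bayes gain of any procedure in $G_n$ is at most $(1-\lambda^2\rho_0^2)^{-1/2}$.

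The Bayes gains differ by a positive amount in the limit, and the gain function is bounded. Hence $\Delta(O_n,G_n)$ does not tend to zero. This completes the proof of Theorem 1.1. □

## References

[1] Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, 32:2074–2097, 2004

[2] Brown, L. D. and Zhang, C.-H. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26:279–287, 1998

[3] Dynkin, E. B. and Mandelbaum, A. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.*, 11:739–745, 1983

[4] Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024

[5] Harchaoui, Z., Liu, L. and Pal, S. Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 30:1945–1970, 2024

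[6] Jähnisch, M. and Nussbaum, M. Asymptotic equivalence for a model of independent non identically distributed observations. *Statist. Decisions*, 21:197–218, 2003

[7] Le Cam, L. and Yang, G. L. On the preservation of local asymptotic normality under information loss. *Ann. Statist.*, 16:483–520, 1988

[8] Liang, Y. and Han, Y. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025

[9] McCullagh, P. An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.*, 84:404–414, 2014

[10] Nussbaum, M. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24:2399–2430, 1996

[11] Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 167–241. Springer, Berlin, 1986

[12] Rigollet, P. and Weed, J. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference*, 8:691–717, 2019

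[13] Roos, B. Closeness of convolutions of probability measures. *Bernoulli*, 16:23–50, 2010

[14] Shorack, G. R. Convergence of reduced empirical and quantile processes with application to functions of order statistics in the non-i.i.d. case. *Ann. Statist.*, 1:146–152, 1973
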